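# On the Number of Observations Needed in Dynamic Stochastic Approximation with a Stable Non-Linear Multidimensional Trend

Claude

*Autonomous unpublished manuscript*

The root $\theta_n$ of a regression function moves in $\mathbf R^k$ by a known, unperturbed Lipschitz trend. The trend is stable: the distance between two trajectories starting in a known compact set never grows by more than a fixed factor $L>1$. The observation errors are martingale differences of unknown law, with conditional mean square at most $\sigma^2$. For the regression function $x-\theta_n$ and the worst such trend, the minimax mean square error has a sharp transition, as $n,k\to\infty$, at
$$n=\exp\{(2+o(1))\sqrt{\log L\,\log k}\}.$$
Before the transition it tends to $\sigma^2(1-L^{-2})$, as though the trend expanded by $L$ at every step. After it, the error tends to zero. If the regression function is unknown and may deviate from the linear one by any fixed fraction, a positive power of $k$ is necessary.

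## 1. INTRODUCTION

Dupač [6] adapted the Robbins–Monro method [14] to a moving root. Uosaki [18] allowed a known non-linear trend $\theta_{n+1}=g_n(\theta_n)+v_n$ on the line, and Sorour [17] treated $\mathbf R^k$. Sorour assumes that the Lipschitz constants $\gamma_n$ of the maps $g_n$ satisfy $\sum(\gamma_n-1)^+<\infty$, or that $(\gamma_n-1)^+$ is small compared with the gains.

Chen and Uosaki [4] later relaxed the conditions on the regression function and the errors. In online optimization, Hall and Willett [9] and Zhang, Lu and Zhou [19] obtained tracking bounds for non-expansive trends. These bounds, like Sorour's, control the trend one step at a time, and the dimension plays no part in them.

Ruppert [15] and McGoff and Nobel [12] obtained consistency in related problems by restricting the class of possible trajectories. Covering such a class in $\mathbf R^k$ leads to a number of observations of order about $k$; see Theorem 7.1 (ii).

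The condition $\sum(\gamma_n-1)^+<\infty$ implies that all compositions $g_{m-1}\circ\dots\circ g_n$ have a common Lipschitz constant $L$. This weaker property is a form of stability, familiar from fixed point theory [8]. For affine trends and linear regression it is all that is needed (Theorem 4.1). We ask what it is worth for non-linear trends: *how many observations does it take to locate a root whose motion is known and stable?* We have not found this question in the literature.

Sections 4 and 5 give the answer for linear regression. Let $R_n(k,L)$ be the minimax mean square error for the worst stable trend, and put
$$\ell_k=\sqrt{\log L\,\log k}.$$
Theorem 5.2 shows that, for fixed $L>1$ and $n,k\to\infty$,
$$R_n(k,L)\to\begin{cases}\sigma^2(1-L^{-2})&\text{if }\limsup\,(\log n)/\ell_k<2,\\ 0&\text{if }\liminf\,(\log n)/\ell_k>2.\end{cases}$$
In the first range, Sorour's recursion with a constant gain is asymptotically minimax. In the second, the theorem also gives the rate of decrease as long as $\log n=o(\log k)$.

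In these results stability is required along the possible trajectories. In Section 6 we require it in the whole space, and show for $L>3$ that the logarithm of the critical number is still of order $\sqrt{\log k}$. In Section 7 we show that an arbitrarily small unknown non-linearity of the regression function makes the critical number polynomial in $k$.

The upper bound comes from a recursion which trades accuracy for mutual information. Its passage to a Bayesian problem is a known device, used for instance in [2], and its choice of an uninformative instant resembles the conditioning argument of [13]. The resulting procedure is not explicit.

The lower bound nests Shamir's secret sharing [16], in its ramp form [1], over many scales. Its errors are obtained by sampling coordinates, so their law depends on the root, which the martingale condition permits. Section 6 uses the extension formula of Mahabadi, Makarychev, Makarychev and Razenshteyn [11].

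## 2. DESCRIPTION OF THE PROCEDURES

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm. Logarithms are natural unless a base is shown.

A compact set $K\subset\mathbf R^k$ and maps $g_n:\mathbf R^k\to\mathbf R^k$ are known. The root moves according to
$$\theta_{n+1}=g_n(\theta_n),\qquad \theta_1\in K\ \text{unknown}.\tag{2.1}$$
Put $g_{m,n}=g_{m-1}\circ\dots\circ g_n$ for $m>n$, let $g_{n,n}$ be the identity, and put $K_n=g_{n,1}(K)$.

At time $n$ a *procedure* selects a point $X_n^*$, observes
$$Y_n=M_n(X_n^*)+W_n,\tag{2.2}$$
and announces an estimate $X_n$ of $\theta_n$. Both $X_n^*$ and $X_n$ may be arbitrary measurable functions of the observations available at that moment. The recursion of [17, 18] is the particular procedure
$$X_1^*=0,\qquad X_n=X_n^*-a_nY_n,\qquad X_{n+1}^*=g_n(X_n).\tag{2.3}$$

## 3. CONDITIONS

Throughout, $L>1$ and $a_*=1-L^{-2}$.

*Conditions on the regression function*

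**M 1:** $M_n(x)=x-\theta_n$.

**M 2:** $M_n$ is unknown and measurable, and for a given $\kappa\in(0,1)$,
$$\|M_n(x)-(x-\theta_n)\|\le\kappa\|x-\theta_n\|\quad\text{for all }x.$$

Condition **M 2** implies the linear growth and strong monotonicity conditions of [17]. For $\kappa<1/\sqrt2$ it implies all five conditions imposed there on the regression function.

*Conditions on the trend*

**G 1:** Every $g_n$ is $L$-Lipschitz on $\mathbf R^k$.

**G 2:** For all $m\ge n$, the map $g_{m,n}$ is $L$-Lipschitz on $K_n$.

**G 3:** For all $m\ge n$, the map $g_{m,n}$ is $L$-Lipschitz on $\mathbf R^k$.

Kirszbraun's theorem [10] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Under **G 2**, we denote by $G_{m,n}$ such an extension of $g_{m,n}|_{K_n}$.

*Condition on the errors*

**W 1:** $\mathsf E(W_n\mid Y_1,\dots,Y_{n-1})=0$ and $\mathsf E(\|W_n\|^2\mid Y_1,\dots,Y_{n-1})\le\sigma^2$.

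The law of the errors is otherwise unknown and may depend on $\theta_1$. Under **M 1** define
$$R_n(k,L)=\sup_{K,(g_j)}\ \inf_{\text{procedures}}\ \sup_{\theta_1,\ (W_j)}\mathsf E\|X_n-\theta_n\|^2,\tag{3.1}$$
where the trend satisfies **G 1** and **G 2**, and the errors satisfy **W 1**. The infimum is inside the first supremum, so the procedure may use full knowledge of the trend.

## 4. UPPER BOUNDS IN THE CASE WHERE THE REGRESSION IS LINEAR

The first theorem is elementary and is recorded for comparison.

**Theorem 4.1.** Let **M 1** and **W 1** hold, and let $X_n$ be given by (2.3).

(i) If **G 1** holds, $a_1=1$ and $a_n=a_*$ for $n\ge2$, then
$$\mathsf E\|X_n-\theta_n\|^2\le\sigma^2(a_*+L^{-2n}).$$

(ii) Let $a_n=1/n$. If $g_n$ is $\gamma_n$-Lipschitz and $\Gamma=\prod\max(\gamma_n,1)<\infty$, the mean square error is at most $\Gamma^2\sigma^2/n$. If the $g_n$ are affine and satisfy **G 3**, it is at most $L^2\sigma^2/n$.

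**Proof.** We have
$$X_n-\theta_n=(1-a_n)\big(g_{n-1}(X_{n-1})-g_{n-1}(\theta_{n-1})\big)-a_nW_n,$$
and the two terms are orthogonal in mean square. Write $P_n=\mathsf E\|X_n-\theta_n\|^2$, so that $P_1\le\sigma^2$.

In (i), $P_n\le L^{-2}P_{n-1}+a_*^2\sigma^2$. In the first case of (ii), $n^2P_n\le\gamma_{n-1}^2(n-1)^2P_{n-1}+\sigma^2$. Both bounds follow by induction. In the affine case, $n(X_n-\theta_n)=-\sum_{j\le n}A_{n,j}W_j$, where $A_{n,j}$ is the linear part of $g_{n,j}$ and has norm at most $L$. ∎

Part (i) makes no use of stability. Indeed, $\sigma^2a_*$ is the steady-state error of the Kalman filter for the unstable scalar trend $\theta_{n+1}=L\theta_n$. The next theorem does use stability.

**Theorem 4.2.** There is $C=C(L)$ such that, for all $k\ge1$ and $n\ge2$,
$$R_n(k,L)\le C\sigma^2\,\frac{\log(kn)}{n}\,\exp\Big\{2\sqrt{\log L\,\log(kn^5)}\Big\}.\tag{4.1}$$

**Proof.** By scaling, let $\sigma=1$. Fix $K$ and the trend. Put $Z_j=X_j^*-Y_j=\theta_j-W_j$ and $Z^j=(Z_1,\dots,Z_j)$.

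*Step 1: reduction to a Bayesian problem.* Let $\mathcal P$ be the set of laws of $(\theta_1,Z^n)$ on $K\times\mathbf R^{kn}$ such that, for $j\le n$,
$$\mathsf E(Z_j\mid\theta_1,Z^{j-1})=\theta_j,\qquad \mathsf E(\|Z_j-\theta_j\|^2\mid\theta_1,Z^{j-1})\le1.\tag{4.2}$$
Equivalently,
$$\mathsf E\,\varphi\cdot(Z_j-\theta_j)=0,\qquad \mathsf E\,\varphi\cdot(\|Z_j-\theta_j\|^2-1)\le0$$
for all bounded continuous $\varphi=\varphi(\theta_1,Z^{j-1})\ge0$. Hence $\mathcal P$ is convex. It is tight because second moments are bounded. It is weakly closed, by uniform integrability for the first relation and lower semicontinuity for the second.

Let $\mathcal D$ be the convex set of continuous maps from $\mathbf R^{kn}$ into the convex hull of $K_n$. The risk $\mathsf E_P\|\delta(Z^n)-\theta_n\|^2$ is affine and continuous in $P$ on the compact convex set $\mathcal P$, and convex in $\delta\in\mathcal D$. Under these conditions Fan's minimax theorem [7] gives $\inf_\delta\sup_P=\sup_P\inf_\delta$.

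For fixed $P$, the infimum over $\mathcal D$ is the Bayes risk. To see this, approximate $\mathsf E(\theta_n\mid Z^n)$ in $L^2$ by continuous maps and project onto the convex hull. It therefore suffices to fix $P\in\mathcal P$ and exhibit one estimate, possibly randomized, with the required risk under $P$.

*Step 2: trading accuracy for information.* We use the standard properties of mutual information $I$; see [5]. Call a random vector $U$ in $\mathbf R^k$, defined on an enlarged probability space, an *$(H,D)$-hint at time $j$* if

(a) $U$ and $(Z_j,\dots,Z_n)$ are conditionally independent given $(\theta_1,Z^{j-1})$;

(b) $I(U;\theta_1\mid Z^{j-1})\le H$;

(c) $\mathsf E\|U-\theta_j\|^2\le D$.

Let $U$ be such a hint, and let $B,\nu$ be positive integers with $j+B-1\le n$. We claim that at some time $m$, with $j\le m<j+B$, there is a hint with parameters
$$H'=\frac{\nu H}{B},\qquad D'=L^2D+\frac{1+L^2D}{\nu}.\tag{4.3}$$

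By the chain rule, (a) and (b),
$$\sum_{m=j}^{j+B-1}I(U;Z_m\mid Z^{m-1})=I(U;Z_j,\dots,Z_{j+B-1}\mid Z^{j-1})\le H.$$
Fix an $m$ whose term is at most $H/B$. Using fresh randomness, draw $Z^{(1)},\dots,Z^{(\nu)}$ independently from the conditional law of $Z_m$ given $(U,Z^{m-1})$. Let $U'$ be their average.

By (a), $U$ is independent of $(Z_m,\dots,Z_n)$ given $(\theta_1,Z^{m-1})$. The same then holds for $U'$, which is (a) at time $m$. Data processing and the conditional independence of the copies give
$$I(U';\theta_1\mid Z^{m-1})\le I(Z^{(1)},\dots,Z^{(\nu)};U\mid Z^{m-1})\le\nu I(Z_m;U\mid Z^{m-1})\le H'.$$

By (a) and (4.2), the copies have conditional mean $\mu=\mathsf E(\theta_m\mid U,Z^{m-1})$. Moreover,
$$\mathsf E\|\mu-\theta_m\|^2\le\mathsf E\|G_{m,j}(U)-\theta_m\|^2\le L^2D.$$
Since $Z_m-\theta_m$ is orthogonal to $\theta_m-\mu$, we get $\mathsf E\|Z_m-\mu\|^2\le1+L^2D$. Finally, $U'-\mu$ is centred given $(\theta_1,U,Z^{m-1})$ and has mean square $\mathsf E\|Z_m-\mu\|^2/\nu$. Hence $\mathsf E\|U'-\theta_m\|^2\le D'$, and the claim is proved.

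*Step 3: iteration.* Put
$$s=1+\Big\lceil\sqrt{\log(kn^5)/\log L}\,\Big\rceil\ge2.$$
The right side of (4.1) dominates any given multiple of $s^2L^{2s}/n$ when $C$ is large. We may therefore assume that $33s^2L^{2s}<n$, since otherwise the estimate $Z_n$ suffices. Define
$$B=\Big\lfloor\frac n{2s}\Big\rfloor,\qquad D_t=\frac{3s}{B}\Big(L^2\big(1+\tfrac1s\big)\Big)^t,\qquad \nu_t=\Big\lceil\frac{2s}{D_t}\Big\rceil .$$
For $0\le t\le s$ we have $1/n\le D_t\le33s^2L^{2s}/n<1$, and $\nu_t\le3s/D_t$. Consequently
$$L^2D_t+\frac{1+L^2D_t}{\nu_t}\le D_{t+1},\qquad \frac{\nu_t}{B}\le\frac{D_0}{D_t}\le L^{-2t}.\tag{4.4}$$

To start, add to $\theta_2$ an independent centred Gaussian vector with covariance $D_0/k$ times the identity. We have $\mathsf E\|\theta_2-G_{2,1}(Z_1)\|^2\le L^2\le n$. By the capacity bound for the Gaussian channel, this gives an $(H_0,D_0)$-hint at time 2 with
$$H_0=\frac k2\log\Big(1+\frac{L^2}{D_0}\Big)\le kn.$$
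Apply (4.3) $s$ times, with $\nu=\nu_0,\dots,\nu_{s-1}$. By (4.4) we reach an $(H,D_s)$-hint $U$ at a time $j\le2+s(B-1)\le n/2$, where
$$H\le kn\,L^{-s(s-1)}\le n^{-4}.$$

*Step 4: dispensing with the hint.* Using fresh randomness, draw $\tilde U$ from the conditional law of $U$ given $Z^{j-1}$. This does not require knowledge of $\theta_1$. By Pinsker's inequality, the laws of $(\theta_1,Z^{j-1},U)$ and $(\theta_1,Z^{j-1},\tilde U)$ are within $n^{-2}$ in total variation. Thus $d=\|\tilde U-\theta_j\|$ satisfies
$$\mathsf E\min(d^2,n)\le D_s+1/n\le2D_s.$$

Let $A$ be the event $\|\tilde U-Z_j\|\le2\sqrt n$. Put $X_n=G_{n,j}(\tilde U)$ on $A$, and $X_n=Z_n$ otherwise. Write $w=\|Z_j-\theta_j\|$.

On $A$ we have $d^2\le8n+2w^2$. Since $\mathsf E(w^2\mid\theta_1,Z^{j-1},\tilde U)\le1$,
$$\mathsf E\,d^2\mathbf 1_A\le\mathsf E\,d^2\mathbf 1_{\{d\le\sqrt n\}}+10n\,\mathsf P(d>\sqrt n)\le20D_s .$$
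Outside $A$, either $d$ or $w$ exceeds $\sqrt n$, so $\mathsf P(A^c)\le3/n$. As $j<n$, we may apply (4.2) at time $n$ conditionally on $A^c$. We obtain
$$\mathsf E\|X_n-\theta_n\|^2\le20L^2D_s+3/n\le23L^2D_s.$$
Together with $D_s\le33s^2L^{2s}/n$, this proves (4.1). ∎

For fixed $k$, the bounds (4.1) are summable along $n=2^i$. Use the corresponding estimates at these times and carry them forward by $G_{n,2^i}$. This gives a single procedure that converges in the mean square and with probability one under **M 1**, **G 1**, **G 2** and **W 1**.

## 5. THE LOWER BOUND AND THE CRITICAL NUMBER OF OBSERVATIONS

We construct a trend in which each scale of the root is concealed by random data stored at the next finer scale. The construction will be used again in Sections 6 and 7.

*Parameters.* Fix a horizon $N$, an integer $u\ge4$, and levels $t=0,\dots,s$. Put $\eta=1/u$. Let $\beta_0\ge\dots\ge\beta_s$ be positive multiples of $\eta$ such that
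$$L^2(1-\eta)(1-\beta_0-2\eta)>1+\eta.\tag{5.1}$$
Let $b_0,\dots,b_s$ be divisors of $N$, with $b_s=N$. Starting from a positive integer $h_0$, put
$$q_t=uh_t,\qquad h_{t+1}=q_tN/b_t.$$
We require that $b_t$ divide $h_t$ for every $t\le s$. Define
$$\rho_t=\frac{1+\eta}{L^2(1-\eta)(1-\beta_t-2\eta)}<1,\qquad T_t=\rho_1\cdots\rho_t,\qquad w_t=T_t-T_{t+1},$$
with the conventions $T_{-1}=T_0=1$ and $T_{s+1}=0$.

Let $\mathbb F$ be a field with $Q$ elements, where $q_s^2\le Q<2q_s^2$, and fix distinct $x_1,\dots,x_{q_s}\in\mathbb F$. Put $p=\lceil4u^2\log Q\rceil$. There are unit vectors $e(y)\in\mathbf R^p$, $y\in\mathbb F$, with
$$|(e(y),e(y'))|\le\eta\qquad(y\ne y').$$
Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

*Trajectories.* These are labelled by $\xi\in\mathbb F^{h_{s+1}}$. Let $\xi^{(t)}$ consist of the first $h_t$ coordinates of $\xi$.

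At level $t$, divide the times $1,\dots,N$ into consecutive blocks of length $b_t$. Assign to each block its own set of $(\beta_t+\eta)q_t$ coordinates with indices in $(h_t,h_{t+1}]$, called its *pad*. The pads can be chosen disjoint, because $(\beta_t+\eta)q_t\le q_t-h_t$.

Let $f_{t,j}$ be the polynomial whose coefficients, in order of increasing degree, are the pad of the block containing $j$, followed by $\xi^{(t)}$. It depends only on $\xi^{(t+1)}$, and its degree is less than $(\beta_t+2\eta)q_t$. Its values at $x_1,\dots,x_{q_t}$ are called *shares*. Define the unit vector
$$F_j(\xi)=\bigoplus_{t=0}^s\ \bigoplus_{i=1}^{q_t}\sqrt{w_t/q_t}\;e\big(f_{t,j}(x_i)\big)\in\mathbf R^{k_0},\qquad k_0\le2pq_s.\tag{5.2}$$

**Lemma 5.1.** Let $t\le s$ be the first index with $\xi^{(t)}\ne\xi'^{(t)}$. Then, for all $j\le N$,
$$2(1-\eta)(1-\beta_t-2\eta)T_t\le\|F_j(\xi)-F_j(\xi')\|^2\le2(1+\eta)T_{t-1}.\tag{5.3}$$
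If $\xi^{(s)}=\xi'^{(s)}$, the distance does not depend on $j$.

**Proof.** At each level $t'\ge t$ the two polynomials are different. They therefore agree on at most a fraction $\beta_t+2\eta$ of the points. At the levels $t'\le t-2$ they coincide. Since $\|e(y)-e(y')\|^2$ lies between $2(1-\eta)$ and $2(1+\eta)$ for $y\ne y'$, summing the weights gives (5.3).

If $\xi^{(s)}=\xi'^{(s)}$, only level $s$ contributes, and that level has a single block. ∎

The ratio of the two bounds in (5.3) is at most $L^2$. Hence
$$\|F_m(\xi)-F_m(\xi')\|\le L\|F_j(\xi)-F_j(\xi')\|\qquad(j,m\le N).$$
For $k\ge k_0$, regard these points as lying in $\mathbf R^k$, and let $K$ be the range of $F_1$. For $j<N$, let $g_j$ be a Kirszbraun extension of $F_j(\xi)\mapsto F_{j+1}(\xi)$. For $j\ge N$, let $g_j$ be the identity. Then **G 1** and **G 2** hold, and $\theta_j=F_j(\xi)$ for $j\le N$.

*Observations.* Put $\pi_t=\beta_t/b_t$; then $\pi_tq_t$ is an integer. Independently for all $t$ and $j$, sample a uniformly random subset of $\pi_tq_t$ of the $q_t$ summands at level $t$ in (5.2). Form $Z_j$ by multiplying the sampled summands by $1/\pi_t$ and replacing the others by zero.

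For every $\xi$, the errors $W_j=\theta_j-Z_j$ are independent and centred, with mean square
$$V=\sum_{t=0}^sw_t(1/\pi_t-1).\tag{5.4}$$
Now let $\xi$ be uniformly distributed. Let $\mathcal O$ be the $\sigma$-field generated by all the sampled subsets and sampled shares up to time $N$.

**Lemma 5.2.** Given $\mathcal O$, the vector $\xi^{(0)}$ is uniformly distributed. So is each share which was not sampled during its block.

**Proof.** Condition on the subsets. In one block of level $t$, at most $\beta_tq_t$ distinct shares are sampled, whereas the pad has at least $\beta_tq_t+1$ coordinates. Fix $\xi^{(t)}$ and let the pad be uniform. By the non-vanishing of the Vandermonde determinant, the sampled shares and any one further share are then independent and uniform.

Let $O_t$ be the list of distinct sampled shares at level $t$. Different blocks have disjoint pads, so we obtain the following statement:

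(∗) If $\xi^{(t+1)}$ is uniform, then $O_t$, any one unsampled share of level $t$, and $\xi^{(t)}$ are independent and uniform.

The list $O_t$ is a function of $\xi^{(t+1)}$. Downward induction from $t=s$ therefore shows that $\xi^{(t+1)}$ is uniform given $O_{t+1},\dots,O_s$, and that the conclusion of (∗) holds conditionally on these lists. The remaining lists $O_0,\dots,O_{t-1}$ are functions of $\xi^{(t)}$. Both assertions follow. ∎

For uniform $y$ we have $\|\mathsf E\,e(y)\|^2\le\eta+1/Q\le2\eta$. In each block at least a fraction $1-\beta_0$ of the shares is unsampled. Under **M 1**, the estimate $X_n$ of any procedure is $\mathcal O$-measurable for $n\le N$. Thus Lemma 5.2 gives
$$\mathsf E\|X_n-\theta_n\|^2\ge(1-2\eta)(1-\beta_0).$$
The maximum risk is at least this average risk. Dilating the space by $\sigma/\sqrt V$, which preserves Lipschitz constants, we obtain
$$R_n(k,L)\ge\sigma^2\,\frac{(1-2\eta)(1-\beta_0)}{V}\qquad(n\le N,\ k\ge k_0).\tag{5.5}$$

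**Theorem 5.1.** Let $0<\varepsilon<1$ and $1<\lambda<L^2$. There is $C=C(L,\varepsilon,\lambda)$ with the following property. If $b\le N$ are powers of two and
$$\log k\ge\frac{\log^2(N/b)}{2\log\lambda}+C\log(2N),\tag{5.6}$$
then, for all $n\le N$,
$$R_n(k,L)\ge(1-\varepsilon)\,\sigma^2\,\frac{a_*(1-a_*)}{b-a_*}.\tag{5.7}$$

**Proof.** Choose a rational $\beta\in(0,a_*)$ close to $a_*$. Then choose $u$ to be a large multiple of its denominator, so that (5.1) holds with $\beta_0=\beta$ and
$$\lambda\rho<1,\qquad\text{where }\ \rho=\frac{1+\eta}{L^2(1-\eta)(1-3\eta)}.\tag{5.8}$$
Finally choose a large integer $t_0$. Put $h_0=N$, and define
$$\beta_t=\beta,\quad b_t=b\qquad(t<t_0),$$
$$\beta_t=\eta,\quad b_t=\min\big(N,\ b\,2^{\lfloor(t-t_0)\log_2\lambda\rfloor}\big)\qquad(t\ge t_0).$$
With $A=\log(N/b)$, let $s=t_0+\lceil A/\log\lambda\rceil$. Then $b_s=N$, and the divisibility requirements hold.

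For $t_0\le t\le s$ we have $w_t\le T_t\le\rho_0^{t_0}\rho^{t-t_0}$ and $b_t\le b\lambda^{t-t_0}$. By (5.4),
$$V\le\frac b\beta-1+\varepsilon'b,\qquad\varepsilon'=\frac{u\rho_0^{t_0}}{1-\lambda\rho}.\tag{5.9}$$
The right side of (5.5) is therefore at least
$$\sigma^2(1-2\eta)\,\frac{\beta(1-\beta)}{b-\beta+\varepsilon'b}.$$
The successive choices of $\beta$, $u$ and $t_0$ make $a_*-\beta$, $\eta$ and $\varepsilon'$ as small as we wish. Since $b-a_*\ge(1-a_*)b$, this gives (5.7) uniformly in $b$.

It remains to estimate the dimension. For $0\le i<s-t_0$ we have $N/b_{t_0+i}\le2e^A\lambda^{-i}$. Hence
$$\log h_s\le\log N+t_0\log(uN)+\sum_{0\le i<A/\log\lambda}\big(\log(2u)+A-i\log\lambda\big)\le\frac{A^2}{2\log\lambda}+O(\log(2N)).$$
Since $k_0=O(h_s\log(2h_s))$, it follows that
$$\log k_0\le\frac{\log^2(N/b)}{2\log\lambda}+O(\log(2N)).\tag{5.10}$$
The implied constants depend only on $L$, $\varepsilon$ and $\lambda$. Thus (5.6) ensures $k\ge k_0$. ∎

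The two bounds now meet.

**Theorem 5.2.** Fix $L>1$ and $\sigma>0$, and let $k\to\infty$ and $n=n(k)\to\infty$.

(i) If $\limsup(\log n)/\ell_k<2$, then $R_n(k,L)\to\sigma^2(1-L^{-2})$. This limit is attained by the recursion of Theorem 4.1 (i).

(ii) If $\liminf(\log n)/\ell_k>2$, then $R_n(k,L)\to0$. If in addition $\log n=o(\log k)$, then
$$R_n(k,L)=\frac{\sigma^2}{n}\exp\{(2+o(1))\ell_k\}.\tag{5.11}$$

**Proof.** Let $N$ be the least power of two not smaller than $n$.

(i) Take $b=1$. If $\lambda$ is close enough to $L^2$, then (5.6) holds for large $k$. Hence $\liminf R_n\ge(1-\varepsilon)\sigma^2a_*$ for every $\varepsilon$. Theorem 4.1 (i) gives the opposite bound.

(ii) By (4.1),
$$R_n\le\frac{C\sigma^2\log(kn)}n\exp\Big\{2\ell_k+2\sqrt{5\log L\,\log n}\Big\}.$$
This proves that $R_n\to0$, and also the upper bound in (5.11).

For the lower bound, fix a small $\delta>0$. Choose $b$ so that $N/b$ is the largest power of two not exceeding $\exp\{(2-\delta)\ell_k\}$. Since $\log N=o(\log k)$, condition (5.6) holds for $\lambda$ close to $L^2$ and large $k$. Then (5.7) gives, with $c=c(L)>0$,
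$$R_n\ge\frac{c\sigma^2}b\ge\frac{c\sigma^2}{4n}\exp\{(2-\delta)\ell_k\}.$$
Let $\delta\to0$. ∎

Theorem 5.1 with $b=1$ also gives $\sup_kR_n(k,L)\ge\sigma^2(1-L^{-2})$ for every $n$. Thus no procedure has a dimension-free rate of convergence over stable trends, however close $L$ is to one. This contrasts with both cases of Theorem 4.1 (ii).

## 6. THE CASE WHERE THE TREND IS STABLE IN THE WHOLE SPACE

Let $\bar R_n(k,L)$ be defined by (3.1), with **G 3** in place of **G 1** and **G 2**. Then $\bar R_n\le R_n$, so Theorem 4.2 applies. The lower bound needs a further argument, because separate Kirszbraun extensions do not control compositions.

**Theorem 6.1.** Let $L>3$, $L_*=(L-1)/2$ and $0<\varepsilon<1$. There is $c=c(L,\varepsilon)>0$ such that, for all large $k$,
$$\bar R_n(k,L)\ge c\sigma^2\qquad\text{whenever }\ \log n\le(2-\varepsilon)\sqrt{\log L_*\,\log k}.$$

**Proof.** Choose $1<L'<L_*$ and $1<\lambda<L'^2$ with $(2-\varepsilon)^2\log L_*<2\log\lambda$. Use the parameters from the proof of Theorem 5.1, with $L'$ in place of $L$, $b=1$, $t_0=0$ and all $\beta_t=\eta$. Take $\eta$ so small that (5.8) holds and
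$$1+2L'\tau\le L,\qquad\text{where }\ \tau^2=\frac{1+\eta}{(1-\eta)(1-3\eta)}.$$
Let $N$ be the least power of two with $\log N\ge(2-\varepsilon)\sqrt{\log L_*\log k}$. Then $V\le u/(1-\lambda\rho)$, and (5.10) gives $2k_0\le k$ for large $k$.

Define $F_0$ by (5.2), with the pads replaced by zero in the polynomials of all levels $t<s$. The proof of Lemma 5.1 applies to $F_0$, and now gives the upper bound $2(1+\eta)T_t$ in (5.3). If $\xi^{(s)}=\xi'^{(s)}$, the distances under $F_0$ and $F_j$ are equal. Consequently
$$\tau^{-1}\|F_0(\xi)-F_0(\xi')\|\le\|F_j(\xi)-F_j(\xi')\|\le L'\|F_0(\xi)-F_0(\xi')\|.$$

By Kirszbraun's theorem, there are maps $\phi_j,\psi_j$ of $\mathbf R^{k_0}$ into itself, with Lipschitz constants $L'$ and $\tau$, such that $\phi_j\circ F_0=F_j$ and $\psi_j\circ F_j=F_0$. Following [11], put
$$E_j(x)=\Big(\phi_j(x),\ \alpha\big(x-\psi_j(\phi_j(x))\big)\Big),\qquad S_j(y,z)=\psi_j(y)+z/\alpha,$$
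where $\alpha^2=L'/(\tau(1+L'\tau))$. Then $S_j\circ E_j$ is the identity.

On $\mathbf R^{2k_0}$, define $g_j=E_{j+1}\circ S_j$ for $j<N$, and let $g_j$ be the identity for $j\ge N$. For $j<m\le N$ the compositions telescope to $g_{m,j}=E_m\circ S_j$. Their Lipschitz constant is at most
$$\sqrt{L'^2+\alpha^2(1+L'\tau)^2}\ \sqrt{\tau^2+\alpha^{-2}}=1+2L'\tau\le L.$$
Letting the trend fix any remaining coordinates, we obtain **G 3**.

The points $(F_j(\xi),0)$ are trajectories of this trend. With the observations $(Z_j,0)$, the proof of (5.5) applies unchanged. ∎

We have not determined the exact constant in the exponent under **G 3**. The case $1<L\le3$ under **G 3** is also left open.

## 7. THE CASE WHERE THE REGRESSION IS NON-LINEAR

Let $R_n^\kappa(k,L,r)$ be defined as in (3.1), with two changes. The set $K$ lies in the ball of radius $r$ about the origin, and the inner supremum extends also over all regression functions satisfying **M 2**.

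**Theorem 7.1.** Fix $L>1$, $0<\kappa<1$ and $r,\sigma>0$. Let $s$ be the least positive integer with $\kappa L^s>1$. There are positive constants $c,C$, independent of $k$ and $n$, such that:

(i) for all large $k$, $\ R_n^\kappa(k,L,r)\ge c$ whenever $n\le c\,(k/\log k)^{1/s}$;

(ii) for all $k$ and $n$, $\ R_n^\kappa(k,L,r)\le C\sqrt{k\log(3n)/n}$.

In particular, if $\kappa L>1$, the number of observations needed for a small fixed error is $k$, up to a logarithmic factor.

**Proof.** (i) Use the construction of Section 5 with this $s$. Take $h_0=1$, all $\beta_t=\eta$, $b_t=1$ for $t<s$, and $b_s=N$. Then $h_s=(uN)^s$, $Q\ge N^2$ and $k_0=O(N^s\log N)$.

Choose $\delta<1$ with $L^{-s}<\kappa\delta$. Take $\eta$ so small that (5.1) holds and
$$\sqrt{T_s}\le\kappa\delta,\qquad \chi:=(1-\eta)(1-3\eta)>\delta^2.$$
Let $\theta_j^\circ$ and $Z_j^\circ$ be obtained from $\theta_j$ and $Z_j$ by replacing level $s$ by zero. For $j\le N$ define
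$$M_j(x)=x-\theta_j+\min\Big(1,\frac{\|x-\theta_j\|}{\delta}\Big)(\theta_j-\theta_j^\circ),\qquad W_j=\theta_j^\circ-Z_j^\circ .$$
Since $\|\theta_j-\theta_j^\circ\|=\sqrt{T_s}\le\kappa\delta$, condition **M 2** holds. The errors are independent and centred, with mean square at most $u$. Whenever $\|X_j^*-\theta_j\|\ge\delta$, the observation is $Y_j=X_j^*-Z_j^\circ$.

By (5.3), points $F_j(\xi)$ with different $\xi^{(0)}$ are at squared distance at least $2\chi$. Suppose that $J'$ such points lie in a ball of radius $\delta$. Their mean squared distance from their centroid is at least $\chi(1-1/J')$ and at most $\delta^2$. Hence $J'\le J:=\chi/(\chi-\delta^2)$. By Lemma 5.2, an $\mathcal O$-measurable point is therefore at distance less than $\delta$ from $\theta_j$ with probability at most $J/Q$.

Run any procedure on the fictitious observations $X_j^*-Z_j^\circ$, up to time $n\le N$. All the points it produces are $\mathcal O$-measurable. Outside an event of probability $(N+1)J/Q$, each of $X_1^*,\dots,X_n^*,X_n$ is at distance at least $\delta$ from the corresponding root, and the true run then coincides with the fictitious one. Thus $\mathsf E\|X_n-\theta_n\|^2\ge\delta^2/2$ for large $N$.

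Dilate the space by $\min(r,\sigma/\sqrt u)$, and take $N$ to be a sufficiently small multiple of $(k/\log k)^{1/s}$. This proves (i).

(ii) This is a routine application of exponential weights [3]. Take an $(r/n)$-net $\mathcal N\subset K$ with at most $(3n)^k$ points, and write $z_j=g_{j,1}(z)$. Let $X_j^*$ be the mean of the points $z_j$, $z\in\mathcal N$, with weights proportional to
$$\exp\Big\{-a\sum_{i<j}(Y_i,z_i)\Big\}.$$
By **G 2**, the numbers $(Y_j,z_j)$ lie in an interval of length $2Lr\|Y_j\|$. Apply Hoeffding's lemma to the successive ratios of the total weights. For every $z\in\mathcal N$ this gives
$$\sum_{j\le n}(Y_j,X_j^*-z_j)\le\frac{k\log(3n)}a+\frac{aL^2r^2}{2}\sum_{j\le n}\|Y_j\|^2.\tag{7.1}$$

We have $\|X_j^*-\theta_j\|\le2Lr$. Hence $\|M_j(X_j^*)\|\le4Lr$ and $\mathsf E\|Y_j\|^2\le16L^2r^2+\sigma^2$. If $z$ is nearest to $\theta_1$, then $\|z_j-\theta_j\|\le Lr/n$, and so
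$$\mathsf E(Y_j,X_j^*-z_j)\ge(1-\kappa)\,\mathsf E\|X_j^*-\theta_j\|^2-4L^2r^2/n.$$
With $a=\sqrt{k\log(3n)/n}$, inequality (7.1) yields
$$\frac1n\sum_{j\le n}\mathsf E\|X_j^*-\theta_j\|^2\le C'\sqrt{k\log(3n)/n}.$$
By convexity, the estimate $X_n=n^{-1}\sum_{j\le n}G_{n,j}(X_j^*)$ has mean square error at most $L^2$ times this quantity. ∎

## REFERENCES

[1] G. R. Blakley, C. Meadows: Security of ramp schemes. Advances in Cryptology (CRYPTO 84), Lecture Notes in Computer Science *196* (1985), 242–268.

[2] S. Bubeck, O. Dekel, T. Koren, Y. Peres: Bandit convex optimization: $\sqrt T$ regret in one dimension. Proceedings of the Conference on Learning Theory, 2015.

[3] N. Cesa-Bianchi, G. Lugosi: Prediction, Learning, and Games. Cambridge University Press, 2006.

[4] H.-F. Chen, K. Uosaki: Convergence analysis of dynamic stochastic approximation. Systems & Control Letters *35* (1998), 309–315.

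[5] T. M. Cover, J. A. Thomas: Elements of Information Theory. Second edition. Wiley, 2006.

[6] V. Dupač: A dynamic stochastic approximation method. The Annals of Mathematical Statistics *36* (1965), 1695–1702.

[7] K. Fan: Minimax theorems. Proceedings of the National Academy of Sciences of the USA *39* (1953), 42–47.

[8] K. Goebel, W. A. Kirk: A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. Studia Mathematica *47* (1973), 135–140.

[9] E. C. Hall, R. M. Willett: Dynamical models and tracking regret in online convex programming. Proceedings of the International Conference on Machine Learning, 2013. arXiv:1301.1254.

[10] M. D. Kirszbraun: Über die zusammenziehende und Lipschitzsche Transformationen. Fundamenta Mathematicae *22* (1934), 77–108.

[11] S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn: Nonlinear dimension reduction via outer bi-Lipschitz extensions. Proceedings of the ACM Symposium on Theory of Computing, 2018. arXiv:1811.03591.

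[12] K. McGoff, A. B. Nobel: Empirical risk minimization and complexity of dynamical models. The Annals of Statistics *48* (2020). arXiv:1611.06173.

[13] P. Raghavendra, N. Tan: Approximating CSPs with global cardinality constraints using SDP hierarchies. Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, 2012.

[14] H. Robbins, S. Monro: A stochastic approximation method. The Annals of Mathematical Statistics *22* (1951), 400–407.

[15] D. Ruppert: A new dynamic stochastic approximation procedure. The Annals of Statistics *7* (1979), 1179–1195.

[16] A. Shamir: How to share a secret. Communications of the ACM *22* (1979), 612–613.

[17] E. S. Sorour: On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika *14* (1978), No. 1.

[18] K. Uosaki: Some generalizations of dynamic stochastic approximation processes. The Annals of Statistics *2* (1974), 1042–1048.

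[19] L. Zhang, S. Lu, Z.-H. Zhou: Adaptive online learning in dynamic environments. Advances in Neural Information Processing Systems *31* (2018). arXiv:1810.10815.
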